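# Implementation with Asynchronous Learning Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which social choice rules a fixed game can implement when it is played by responsive learning automata that see only their own payoffs and update at different speeds. We answer this question when step sizes and updating periods are powers of a small parameter. Call the timing a *hierarchy* if, of any two agents, one finishes learning within a single period of the other. Allowing arbitrarily small errors, and lump-sum transfers that do not depend on preferences, we prove the following.

i) If the timing is not a hierarchy, every social choice correspondence can be implemented.

ii) If it is a hierarchy, a correspondence can be implemented if and only if it has a selection that the slowest agent cannot manipulate.

The designer need not know the timing. Thus two agents of comparable speed, whoever they are, remove the incentive constraints of everyone. In the parameterization of Friedman and Shenker there is a sharp threshold on the degree of asynchrony. Below it every social choice function is implementable, and above it exactly the strategyproof ones are.

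## 1 Introduction

A designer chooses a game, and a group of agents play it over and over. The agents know nothing about the game. Each one tries strategies, observes what she earns, and shifts toward whatever has paid well. They do this on their own clocks, so one agent may revise thousands of times while another is still evaluating a single trial. The designer does not know their preferences, but wants play to reach an outcome that is desirable given those preferences.

This problem comes from Friedman and Shenker (1996), whose leading example is a computer network whose users have very different round trip times. They observed that a slow learner acts as a Stackelberg leader, since the others adjust to each of her trials before she has finished evaluating it. Dominated strategies can therefore persist. They proposed deleting a strategy only when it is *overwhelmed*, meaning that its best payoff is below the worst payoff of some other strategy. Their stated reason for seeking a solution concept was to find out which social choice correspondences can be implemented.

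The answer suggested by that concept is discouraging. Only coalitionally strategyproof functions can be implemented in the serially unoverwhelmed set (Friedman and Shenker (1997)). However, that set is an outer bound on play. We work with the automata themselves, and ask two questions: (1) which incentive constraints does asynchrony impose, and (2) how much must the designer know about the timing?

On the first question, one expects that an agent who is much slower than everyone else must be given no reason to lie. Otherwise she can try the strategy of another type, watch the others accommodate it, and find that she is better off. We show that this argument is valid when every two agents are widely separated in speed, and fails in every other timing of our model.

The reason is that two agents of comparable speed who play a coordination game remain for a very long time at whichever equilibrium they have reached. The designer can use that equilibrium as a memory. With two such memories, a game that has no state of its own can store the slow agent's report and act on it only in later periods. She then cannot associate her report with its consequences, and learns to tell the truth.

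On the second question, the designer needs to know nothing. A side game makes the agents disclose their relative speeds, and the mechanism uses the disclosure to decide whose memory to consult.

Friedman and Shenker assume that the step sizes satisfy $\alpha_{\max}^p<\alpha_{\min}$ for some power $p$. The value of this power turns out to decide the implementation problem. With $n$ agents, every social choice function is implementable if $p\le 2^{n-1}$, and exactly the strategyproof ones are implementable if $p>2^{n-1}$.

Section 2 defines the automata and gives three properties of their behavior. Section 3 states and proves the characterization, Theorem 4. Section 4 derives its consequences. Section 5 discusses earlier work and the limits of the result.

## 2 Learning Automata

An automaton has a finite set of strategies, a step size $\alpha$ and a period length $\tau$. It keeps a probability vector $p$ whose entries are all at least $\beta=\sqrt\alpha$. At the start of each period it draws a strategy $i$ from $p$, and plays it for the whole period. Its reward $r\in[0,1]$ is the time average of its payoff over the period. It then sets

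$$p_j\leftarrow\max\{(1-\alpha r)p_j,\ \beta\}\qquad\text{for all } j\ne i,$$

and gives the remaining mass to $i$.

This is the responsive learning automaton of Friedman and Shenker (1996) with uniform averaging, except that their floor is $\alpha/2$. Our higher floor ensures that one update changes no probability by more than a small fraction of itself.

We consider $n\ge2$ automata playing a finite game $\Gamma$ in continuous time, and write $s^t$ for the profile at time $t$. The initial vectors and the phases of the clocks are arbitrary. Simultaneous draws are independent.

**Definition 1** *A timing gives each agent $a$ a step size $\alpha_a=\varepsilon^{d_a}$ and a period length $\tau_a=T_a\varepsilon^{-e_a}$, where $T_a,d_a>0$, $e_a\ge0$, and $e_a\neq e_b+d_b$ for all $a,b$. Agent $a$ leads agent $b$, written $a\succ b$, if $e_a>e_b+d_b$. A leader is an agent who leads all the others. The timing is a hierarchy if $\succ$ is a linear order.*

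We fix the game and the timing and let $\varepsilon\to0$. Synchronous play is a special case. The asynchronous automata of Friedman and Shenker have $\tau_a=T_a/\alpha_a$, which is the case $d_a=e_a$.

Put $\Lambda_b=(\tau_b/\alpha_b)\log^3(1/\varepsilon)$. We will see that this is enough time for $b$ to learn. If $a\succ b$, then $\Lambda_b=o(\tau_a)$.

All estimates are uniform in time, phases and initial vectors. A quantity is *polynomial* if it is at most a fixed power of $1/\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\varepsilon^K)$ for every $K$. A statement holds *eventually* if, after some polynomial time, it holds w.o.p. at each given time or in each given period.

We use two facts freely. First, polynomially many events that hold w.o.p. also hold together w.o.p. Second, if an event holds w.o.p., then w.o.p. its conditional failure probability, given the history at a fixed time, is smaller than every power of $\varepsilon$. This follows from Markov's inequality. It remains true if we also condition on any particular draw at that time, since each draw has probability at least $\beta$.

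The history at the start of a period includes the updates made at that instant, but not the draws. For a given agent, let $\rho_i^k$ be her expected reward in her period $k$, given this history and given that she draws $i$. It includes any response by the others during the period.

### 2.1 Learning the better strategy

Fix an agent, two of her strategies $i,j$, and a constant $\gamma\in(0,1]$. Define

$$\Phi_{ij}=\log\frac{p_j}{\beta}-\Big(1-\frac\gamma4\Big)\log\frac{p_i}{\beta}.$$

Since $p_i\le 1$, we have $p_j\le \exp(\Phi_{ij})\,\beta^{\gamma/4}$. A constant upper bound on $\Phi_{ij}$ therefore gives $p_j=o(1)$.

Take polynomially many consecutive periods and cut them into blocks of $L$ periods, leaving fewer than $L$ over at the end. We require $\alpha L\le\varepsilon^\zeta$ for some fixed $\zeta>0$. A block *favors $i$ over $j$* if the average of $\rho_i^k-\rho_j^k$ over the block has expectation at least $\gamma$, given the history at its start.

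**Theorem 1** *With overwhelming probability:*

*(a) No $\log p_h$ changes by more than $o(1)$ over any $L$ or fewer consecutive periods.*

*(b) As long as all blocks so far favor $i$ over $j$, we have $\Phi_{ij}\le\max\{\Phi^0_{ij},1\}+1/2$, where $\Phi^0_{ij}$ is the initial value. Moreover $\Phi_{ij}\le3/2$ once $\alpha^{-1}\log^2(1/\varepsilon)$ of these periods have passed.*

The proof is in the appendix. In particular, if all the blocks favor $i$ over $j$, then $\Phi_{ij}\le2$ and $p_j=o(1)$ after time $\Lambda$. When no block length is mentioned we take $L=1$.

### 2.2 Inertia and matching

An agent has almost no influence, within one of her periods, on those she does not lead.

**Theorem 2** *Fix a period of agent $a$, the history at its start, and a time $t$ in it. Consider the other agents whom $a$ does not lead. Given $a$'s draw, the joint law of their strategies at time $t$ is within $o(1)$ in total variation of a law that does not depend on that draw.*

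Proof: An update moves $b$'s vector by at most $\alpha_b$ in total variation. If $a\not\succ b$, the vector moves during the period by at most $(1+\tau_a/\tau_b)\alpha_b=o(1)$. At time $t$ each such agent either still plays the strategy recorded in the history, or has drawn again. Couple the most recent new draws, in chronological order, with independent draws from the vectors held at the start of the period. Each coupling fails with probability $o(1)$. □

Our strategies will be lists of coordinates. Let $x$ be a coordinate of agent $b$, and $y$ a coordinate of another agent $a$ with the same range.

- $x$ *settles on* $\xi$ if eventually $b$'s vector gives probability $1-o(1)$ to $x=\xi$.
- $y$ *tracks* $x$ if eventually, outside the first $\Lambda_a$ time units of each period of $b$, $a$'s vector gives probability $1-o(1)$ to $y$ being the current value of $x$.
- $y$ is *paid to match* $x$ if there are constants $\gamma,K>0$ such that eventually
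$$\rho^k_i-\rho^k_j\ge2\gamma-K\pi^k(\xi)$$
whenever $i\neq j$ is obtained from $j$ by changing $y$ to $\xi$. Here $\pi^k(\xi)$ is the expected fraction of $a$'s period $k$ during which $x\ne\xi$, given the history at its start.

**Theorem 3** *Suppose $y$ is paid to match $x$. If $b\succ a$, then $y$ tracks $x$. If $b\not\succ a$ and $x$ settles on $\xi$, then $y$ settles on $\xi$.*

Proof: Suppose $b\succ a$, and let $\xi$ be the value of $x$ in some period of $b$. Then $\pi^k(\xi)=0$ in all periods of $a$ strictly inside it, and Theorem 1 applies.

Otherwise choose $h$ with $\max\{e_a,e_b\}<h<e_a+d_a$, and use blocks of duration about $\varepsilon^{-h}$. Agent $b$ draws again within the first $o(1)$ fraction of a block. So the conditional expectation of the block average of $\pi^k(\xi)$ is eventually $o(1)$, and Theorem 1 applies again. □

Note what these properties mean to an agent who leads the owner of the coordinate. Whatever she draws, a settled or tracking coordinate has its stated value with conditional probability $1-o(1)$ during all but an $o(1)$ fraction of her period. This is how we will use them.

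## 3 Implementation in Repeated Games

We first state the characterization. We then prove necessity by examining hierarchies, and sufficiency by constructing one mechanism for all timings.

### 3.1 General Model

There is a finite set $\Omega$ of outcomes, which may include payments. Agent $a$ has a type in a finite set $\Theta_a$ and a utility $u_a(\cdot,\theta_a):\Omega\to[0,1]$, extended to lotteries by expectation. No type is indifferent among all outcomes, and different types have different preferences over lotteries.

A *social choice correspondence* $F$ assigns a nonempty closed set of lotteries to each $\theta\in\prod_a\Theta_a$. A selection $f$ from $F$ is *strategyproof for $a$* if

$$u_a(f(\theta),\theta_a)\ge u_a(f(\theta_a',\theta_{-a}),\theta_a)\qquad\text{for all }\theta,\theta_a'.$$

A *mechanism* consists of finite strategy sets, a lottery $G(s)$ for each profile $s$, and transfers $M_a(s)$. It has no clock and no memory, and does not depend on $\varepsilon$. At $\theta$ it induces the game

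$$\Gamma_a(s)=u_a(G(s),\theta_a)+M_a(s).$$

A *$\delta$-perturbation* changes each entry of this game by at most $\delta$. Each automaton's payoffs are mapped into $[0,1]$ by an increasing affine map that does not depend on $\varepsilon$. This only rescales payoff gaps, so we compute in the original units.

**Definition 2** *$F$ is implementable on a set $\mathcal T$ of timings if for every $\eta>0$ there are a mechanism, a number $\delta>0$, and for each timing in $\mathcal T$ lump sums $\bar M_1,\dots,\bar M_n$, with the following property. Call $s$ acceptable at $\theta$ if $G(s)$ is within $\eta$ of $F(\theta)$ in total variation and $|M_a(s)-\bar M_a|\le\eta$ for all $a$. Then for every timing in $\mathcal T$, every $\theta$, every $\delta$-perturbation and all initial conditions,*

$$\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \frac1T\int_0^T P[s^t\text{ is not acceptable at }\theta]\,dt=0 .$$

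The set $\mathcal T$ describes what the designer knows about the timing. The lump sums do not depend on types, and a designer who knows the timing can subtract them. The perturbations rule out mechanisms that rely on exact ties.

**Theorem 4** *A social choice correspondence $F$ is implementable on $\mathcal T$ if and only if, for every agent $a$ who is the leader of some hierarchy in $\mathcal T$, it has a selection that is strategyproof for $a$. In particular, if $\mathcal T$ contains no hierarchy, every correspondence is implementable on $\mathcal T$.*

### 3.2 Hierarchies

Necessity rests on the Stackelberg effect found by Friedman and Shenker (1996, Theorem 7). We need it in the following form.

**Theorem 5** *Suppose $1\succ2\succ\cdots\succ n$, and no agent has equal payoffs at two profiles. Let $s^*$ be the backward induction outcome when the agents move in the order $1,\dots,n$. Then the expected long-run fraction of time spent at $s^*$ tends to one.*

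Proof: Let $B_b(s_1,\dots,s_{b-1})$ be $b$'s backward induction move. Consider any time at least $\Lambda_b$ after both the start of play and the latest draw of agents $1,\dots,b-1$. We show, for $b=n,\dots,1$, that w.o.p. $b$'s vector then gives probability $1-o(1)$ to $B_b$.

Take a period of $b$ in which no slower agent draws. For each $c>b$, the times within $\Lambda_c$ after a draw by an agent slower than $c$ make up an $o(1)$ fraction of this period. At the remaining times, by induction, every $c>b$ plays $B_c$ with conditional probability $1-o(1)$, whatever $b$ has drawn. So $b$'s expected rewards are within $o(1)$ of her backward induction values. These have the unique maximizer $B_b$, and Theorem 1 completes the induction. The times excluded for the various agents have density $o(1)$. □

Proof of necessity in Theorem 4: Relabel so that the hierarchy is $1\succ\cdots\succ n$. Take the mechanism for a given $\eta$, and assume without loss that $\delta\le\eta$. Remove ties by a $\delta$-perturbation that depends, for each agent, only on her own type. By Theorem 5, the backward induction outcome $s^*(\theta)$ is acceptable at $\theta$.

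The moves $B_2,\dots,B_n$ do not depend on $\theta_1$. So in the sequential game at $\theta$, agent 1 could obtain $s^*(\theta_1',\theta_{-1})$. Her transfers at the two profiles differ by at most $2\eta$. With $f_\eta(\theta)=G(s^*(\theta))$, this gives

$$u_1(f_\eta(\theta),\theta_1)\ge u_1(f_\eta(\theta_1',\theta_{-1}),\theta_1)-4\eta .$$

Any limit point of $f_\eta$ as $\eta\to0$ is a selection from $F$ that is strategyproof for agent 1. □

### 3.3 Arbitrary Timings

We now prove sufficiency. Let $f^0$ be any selection from $F$. For each leader $a$ of a hierarchy in $\mathcal T$, let $f^a$ be a selection that is strategyproof for $a$. For every other agent put $f^a=f^0$. Fix $\eta\in(0,1)$.

Following Abreu and Matsushima (1992), we begin with lotteries that reward honesty. Center the vector $u_a(\cdot,\theta_a)$ so that its entries sum to zero, scale it to Euclidean length $1/|\Omega|$, and add the uniform lottery. Call the result $\lambda_a(\theta_a)$. By the Cauchy–Schwarz inequality there is $\gamma_0>0$ with

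$$\frac\eta n\Big(u_a(\lambda_a(\theta_a),\theta_a)-u_a(\lambda_a(\theta'_a),\theta_a)\Big)\ge\gamma_0\qquad\text{whenever }\theta_a'\ne\theta_a. \tag{1}$$

**Strategies.** A strategy of agent $a$ has the following coordinates.

- For each $b\neq a$, a *probe* $x_{ab}\in\{0,1\}$ and an *echo* $y_{ab}\in\{0,1\}$.
- A *gate* $g_a\in\{0,1\}$, which is *closed* when it is 0.
- A *report* $m_a\in\Theta_a$.
- For each $b$, including $b=a$, a *copy* $w_{ab}\in\Theta_b$.
- For each ordered pair $(b,\ell)$ of distinct other agents, two *registers* $v_a^{b\ell},z_a^{b\ell}\in\Theta_\ell$.

The *witness* $\nu(a)$ is the least $b\ne a$ with $x_{ab}=0$. If there is none, then $\nu(a)=a$. Agents $b$ and $c$ are *linked* if $x_{bc}=x_{cb}=0$. The *record* $R_a$ is $z_b^{ca}$, where $b<c$ is the lexicographically first linked pair not containing $a$. If there is no such pair, then $R_a=m_a$.

**Outcome.** If the relation $\{(a,b):x_{ab}=1\}$ is a linear order with top element $\ell$, let $f_x=f^\ell$. Otherwise let $f_x=f^0$. The outcome is

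$$G(s)=(1-\eta)\,f_x\big(w_{\nu(1)1},\dots,w_{\nu(n)n}\big)+\frac\eta n\sum_a\lambda_a(m_a).$$

**Transfers.** Write $[\,\cdot\,]$ for an indicator, and put $\kappa=\eta/(2n^2)$. The transfer to $a$ is the sum of five terms:

$$\begin{aligned}
&\text{(M1)}\quad 12n\sum_{b\ne a}\big(2y_{ba}-x_{ab}-[y_{ab}\ne x_{ba}]\big),\\
&\text{(M2)}\quad -6n\,g_a,\\
&\text{(M3)}\quad -6\sum_{b\ne a}[w_{ab}\ne m_b],\\
&\text{(M4)}\quad -3\,[\nu(a)=a]\,[w_{aa}\ne R_a],\\
&\text{(M5)}\quad -\kappa\sum_{b\text{ linked with }a}\ \sum_{\ell\ne a,b}H_a^{b\ell},
\end{aligned}$$

where

$$H_a^{b\ell}=\begin{cases}[v_a^{b\ell}\ne m_\ell]+[z_a^{b\ell}\ne z_b^{a\ell}]&\text{if }g_\ell=0,\\[2pt] [v_a^{b\ell}\ne v_b^{a\ell}]+[z_a^{b\ell}\ne v_b^{a\ell}]&\text{if }g_\ell=1.\end{cases}$$

The idea is as follows. A probe is costly, but pays for itself if it is echoed within the period. The probes therefore reveal who leads whom. An agent who is not a leader is then represented by a witness who is too slow to respond to her trials.

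A leader has no such witness, and must instead copy the record kept by a linked pair. While her gate is closed, the pair read her report into $v$ and coordinate on the old value of $z$. While it is open, they coordinate on the old value of $v$ and move it into $z$. In neither case does her current report reach $z$. She is fined for opening the gate, but her experiments open it often enough.

We call $a$'s probes *correct* if $x_{ab}=[a\succ b]$ for all $b\neq a$. The stakes were chosen to give the following bounds:

- Utility, (M4) and (M5) together vary by at most $5$.
- With (M3) added, they vary by at most $6n-1$.
- With (M2) also added, they vary by at most $12n-1$.

Every payoff gap used below is at least $\min\{1,\kappa,\gamma_0\}-o(1)$. A $\delta$-perturbation moves $\rho_i^k-\rho_j^k$ by at most $2\delta$ from its value computed with the unperturbed payoffs along the same play. We take $\delta=\min\{1,\kappa,\gamma_0\}/8$ and omit the perturbation from the formulas.

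Fix $\theta$ and a timing in $\mathcal T$. We proceed by a sequence of claims.

**Claim 1** *Every probe settles on its correct value, every gate settles on 0, and every echo $y_{ab}$ is paid to match $x_{ba}$.*

Proof: We treat the coordinates of agent $a$ by induction on $e_a$. If $a\succ b$, then by induction and Theorem 3, $x_{ba}$ settles on 0 and $y_{ba}$ tracks $x_{ab}$. Theorem 2 applies to every other $b$. So eventually the contribution of (M1) to $a$'s expected reward is

$$12n\Big(\sum_{b\prec a}x_{ab}-\sum_{b\not\prec a}x_{ab}-\sum_{b}\pi_b(y_{ab})\Big)+C+o(1).$$

The sums are over $b\neq a$, and $\pi_b(\xi)$ is the conditional expected fraction of the period during which $x_{ba}\neq\xi$. Neither $C$ nor the functions $\pi_b$ depend on her draw.

By the bounds above, correcting the probes gains at least $1-o(1)$, and so does closing the gate. Theorem 1 gives the first two assertions. Changing $y_{ab}$ to $\xi$ gains at least $1-24n\,\pi_b(\xi)-o(1)$, which gives the third. ◇

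Next we show that an agent who is not a leader perceives only the direct effects of her choices.

**Claim 2** *For every agent $a$:*

*(i) Each copy $w_{ab}$ with $b\ne a$ is paid to match $m_b$.*

*If $a$ is not a leader, then also:*

*(ii) Eventually, for any two strategies $i,j$ with correct probes, $\rho_i^k-\rho_j^k$ is within $o(1)$ of the expected average of $\Gamma_a(i,s^t_{-a})-\Gamma_a(j,s^t_{-a})$ over the period, given the history at its start.*

*(iii) The report $m_a$ settles on $\theta_a$.*

Proof: Again we use induction on $e_a$. The agents led by $a$ are not leaders, so their reports settle. Theorem 2 covers the remaining reports. Changing $w_{ab}$ to $\xi$ therefore alters the expected values of (M1) and of the other terms of (M3) by $o(1)$. The total gain is at least $6(1-2\pi^k(\xi))-5-o(1)$, where $\pi^k(\xi)$ refers to $m_b$. This proves (i).

Now suppose that $a$ is not a leader and that her probes are correct. Then (M4) vanishes, and she leads neither her witness nor anyone linked with her. So her payoff depends on an agent $c\prec a$ only through the following coordinates.

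First there are $c$'s probes, gate and report. These have settled. Second there is the echo $y_{ca}$, which tracks $x_{ac}=1$.

Third there are the copies $w_{cb}$ for which $\nu(b)=c$. We have seen that $b\ne a$. Also $b\ne c$ when $c$'s probes are correct. If $b\succ c$, then $w_{cb}$ tracks $m_b$, by (i) for $c$ and Theorem 3. If $b\not\succ c$, then $b$ is not a leader and

$$e_b<e_c+d_c<e_a .$$

By induction $m_b$ settles on $\theta_b$, and by Theorem 3 so does $w_{cb}$.

Thus, during all but an $o(1)$ fraction of the period and with conditional probability $1-o(1)$, each relevant coordinate of an agent led by $a$ is either a fixed constant or the current report of an agent not led by $a$. This holds for every draw with correct probes.

By Theorem 2, the joint law at time $t$ of everything in $s_{-a}^t$ that affects $a$'s payoff is then the same, up to $o(1)$, for all such draws. These draws have total probability $1-o(1)$, so this is also its law when we do not condition on the draw. This proves (ii).

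Finally, $m_a$ enters $a$'s own payoff only through $\lambda_a(m_a)$. By (ii) and (1), correcting the report in a strategy with correct probes gains at least $\gamma_0-o(1)$. Theorem 1 and Claim 1 give (iii). ◇

By Theorem 3, it follows that whenever $b$ is not a leader and $b\not\succ c$, the copy $w_{cb}$ settles on $\theta_b$ for $c\neq b$. This applies in particular to the witness determined by $b$'s correct probes.

It remains to deal with a leader $\ell$, if there is one. In the next two claims we suppose that the timing is not a hierarchy. Then there are two other agents neither of whom leads the other. Let $b<c$ be the first such pair. Write $v$ for the pair of registers $v_b^{c\ell},v_c^{b\ell}$, and $z$ for the pair $z_b^{c\ell},z_c^{b\ell}$.

Define $\Phi$ using a fixed $\gamma$ smaller than the normalized value of $\kappa/2$. Say that $z$ *holds* $\xi$ if, for both agents, $\Phi_{ij}\le3$ whenever $j$ has correct probes and $z\ne\xi$, and $i$ is obtained from $j$ by changing $z$ to $\xi$. Say that it holds $\xi$ *firmly* if the same is true with 2 in place of 3. We use the same terms for $v$. By Claim 1, when a register holds $\xi$, both agents eventually give that value probability $1-o(1)$.

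**Claim 3** *Eventually, at the end of each period $k$ of the leader, $v$ and $z$ firmly hold values $V_k$ and $Z_k$. In terms of her gate and report in period $k$,*

$$(V_k,Z_k)=\begin{cases}(m_\ell,\ Z_{k-1})&\text{if }g_\ell=0,\\ (V_{k-1},\ V_{k-1})&\text{if }g_\ell=1.\end{cases} \tag{2}$$

*In the first case $z$ holds $Z_{k-1}$ throughout the period.*

Proof: Since neither of $b,c$ leads the other, we can choose $h$ with

$$\max\{e_b,e_c\}<h<\min\{e_b+d_b,\ e_c+d_c\}.$$

Take a late period of $\ell$. Group the periods of $b$ strictly inside it into blocks of duration about $\varepsilon^{-h}$, and do the same for $c$.

Both agents draw again within the first $o(1)$ fraction of any block, and their vectors move by only $o(1)$ during it. So, given the history at its start, each one's strategy during the rest of the block has law within $o(1)$ of her vector at the start. In particular they are linked with probability $1-o(1)$.

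By Claim 2(ii), the gain from changing a register is its direct effect on (M5), up to $o(1)$. Changing it to $\xi$ therefore gains $\kappa-o(1)$ in expectation over the block in each of these cases:

1. The gate is closed, the register is $v$, and $\xi=m_\ell$.
2. The gate is closed, the register is $z$, and $z$ holds $\xi$ at the start of the block.
3. The gate is open, the register is $v$ or $z$, and $v$ holds $\xi$ at the start of the block.

Suppose the gate is closed. By case 1 and Theorem 1, $v$ firmly holds $m_\ell$ at the end of the period.

Suppose also that $z$ firmly holds $\xi$ at the beginning. Consider the earliest block, of either agent, that fails to favor one of the changes of $z$ to $\xi$. By Theorem 1, all the relevant potentials of both agents are at most $5/2+o(1)$ when it starts. So $z$ holds $\xi$ at that moment, contradicting case 2. Hence w.o.p. there is no such block. By Theorem 1, $z$ holds $\xi$ throughout the period, and firmly at its end.

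Now suppose the gate is open and $v$ firmly holds $\xi$ at the beginning. The same argument, using case 3, shows that $v$ holds $\xi$ throughout and firmly at the end. Case 3 then applies to $z$ in every block, so $z$ also holds $\xi$ firmly at the end.

It follows that a closed period followed by an open one leaves both registers firmly holding a value, whatever their initial state, and that (2) applies from then on. Each pair of consecutive periods has this pattern with conditional probability at least $\beta_\ell^2=\alpha_\ell$. So w.o.p. the pattern occurs among the $2\lceil\alpha_\ell^{-2}\rceil$ periods preceding any given late period. A union bound over these periods finishes the proof. ◇

**Claim 4** *If the timing is not a hierarchy, then $m_\ell$ and $w_{\ell\ell}$ settle on $\theta_\ell$, and the expected long-run fraction of time with $R_\ell\ne\theta_\ell$ is $o(1)$.*

Proof: Consider a strategy of $\ell$ with correct probes and a closed gate, played in a late period $k$. She is linked with no one, and the echoes track her probes. The probes and reports of the others have settled, as have their copies that enter the outcome. By Claim 3, the record is $Z_{k-1}$ with probability $1-o(1)$ during almost all of the period.

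So her expected reward is, up to $o(1)$, a function of her own strategy and $Z_{k-1}$ in which $m_\ell$ appears only through $\lambda_\ell(m_\ell)$. By (1), Theorem 1 and Claim 1, $m_\ell$ settles on $\theta_\ell$.

Next take a late block of $L=\lceil\alpha_\ell^{-3/4}\rceil$ of her periods, numbered from 1, and condition on the history at its start. Let $q\ge\sqrt{\alpha_\ell}$ be the probability that her vector then gives to an open gate. By Theorem 1(a), this probability stays in $[q/2,2q]$ w.o.p. throughout the block.

In each period, a false report or an open gate has probability $o(1)$. By (2), $P[V_k\ne\theta_\ell]=o(1)$ for $k\geq1$. Applying (2) again, for $k\ge2$,

$$P[Z_k\ne\theta_\ell]\le(1-q/2)\,P[Z_{k-1}\ne\theta_\ell]+q\cdot o(1).$$

The exceptional events are absorbed in the last term, since their probability is smaller than every power of $\varepsilon$. Hence

$$P[Z_k\ne\theta_\ell]\le(1-q/2)^{k-1}+o(1).$$

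As $qL\to\infty$, the average of this over the block is $o(1)$. This proves the assertion about $R_\ell$.

For a strategy with correct probes and a closed gate, changing $w_{\ell\ell}$ to $\theta_\ell$ affects only (M4) and the outcome. It gains at least $2-6[Z_{k-1}\ne\theta_\ell]-o(1)$. So the block favors this change, and Theorem 1 shows that $w_{\ell\ell}$ settles on $\theta_\ell$. ◇

**Claim 5** *If the timing is a hierarchy with leader $\ell$, then $m_\ell$ and $w_{\ell\ell}$ settle on $\theta_\ell$.*

Proof: With correct probes no pair is linked, so $R_\ell=m_\ell$ and $f_x=f^\ell$. By Claims 1 and 2 we need only consider strategies of $\ell$ with correct probes, a closed gate, and $w_{\ell b}=\theta_b$ for $b\ne\ell$. Up to a constant and an error $o(1)$, her expected reward from such a strategy is eventually

$$(1-\eta)\,u_\ell\big(f^\ell(w_{\ell\ell},\theta_{-\ell}),\theta_\ell\big)+\frac\eta n\,u_\ell(\lambda_\ell(m_\ell),\theta_\ell)-3[w_{\ell\ell}\ne m_\ell].$$

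Since $f^\ell$ is strategyproof for $\ell$, the choice $m_\ell=w_{\ell\ell}=\theta_\ell$ maximizes all three terms. Any other choice loses at least $\min\{\gamma_0,3\}$. Theorem 1 applies. ◇

We can now finish. By the claims and Theorem 3, the following all hold outside an expected long-run fraction $o(1)$ of the time:

- All probes are correct and correctly echoed, and all gates are closed.
- All reports, and all copies of other agents' reports, are true.
- If there is a leader $\ell$, then $w_{\ell\ell}=R_\ell=\theta_\ell$.

At such a profile $G(s)$ is within $\eta$ of $f_x(\theta)\in F(\theta)$. The terms (M2), (M3) and (M4) vanish, and (M5) lies in $[-\eta,0]$. The term (M1) equals

$$\bar M_a=12n\,\big|\{b:a\succ b\}\big|,$$

which depends only on the timing. So the profile is acceptable, and Theorem 4 is proved. □

Note that each claim takes effect after a polynomial time, from any initial condition.

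## 4 Bounded and Unbounded Asynchrony

Let $\mathcal T_p$ be the set of timings with $\tau_a=T_a/\alpha_a$ and $\alpha_{\max}^p<\alpha_{\min}$, where $p>1$. This is the restriction used by Friedman and Shenker (1996).

**Theorem 6** *If $p\le2^{n-1}$, every social choice correspondence is implementable on $\mathcal T_p$. If $p>2^{n-1}$, a social choice function is implementable on $\mathcal T_p$ if and only if it is strategyproof for every agent.*

Proof: Here $d_a=e_a$, so $a\succ b$ means $e_a>2e_b$. The restriction says that $\max_a e_a<p\min_a e_a$. A hierarchy requires $\max_a e_a>2^{n-1}\min_a e_a$, so there is none when $p\le2^{n-1}$. When $p>2^{n-1}$, exponents in a geometric progression with ratio slightly above 2 give a hierarchy in $\mathcal T_p$ with any desired leader. Apply Theorem 4. □

Similarly, if the agents share a step size $\alpha$, a hierarchy requires the longest period to exceed the shortest by a factor of more than $\alpha^{-(n-1)}$. In both cases, the more agents there are, the more asynchrony the designer can tolerate.

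For strategyproof functions the elaborate mechanism is unnecessary.

**Theorem 7** *A social choice function $f$ that is strategyproof for every agent is implementable on the set of all timings by a direct mechanism with no transfers.*

Proof: Let each agent choose only a report, and put $G(m)=(1-\eta)f(m)+(\eta/n)\sum_a\lambda_a(m_a)$. Use induction on $e_a$. The reports of the agents led by $a$ have settled, and Theorem 2 applies to the others. So truth eventually gains at least $\gamma_0-2\delta-o(1)$ over any other report. Take $\delta=\gamma_0/8$ and apply Theorem 1. □

For correspondences, Theorem 4 allows a different selection for each agent. This leaves considerable room even when asynchrony is unrestricted.

**Theorem 8** *Fix a status quo lottery. The correspondence of all Pareto efficient lotteries that every agent weakly prefers to the status quo is implementable on the set of all timings.*

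Proof: The values of this correspondence are closed, because the efficient set of a finite linear problem is a finite union of faces. Let $f^a(\theta)$ maximize $a$'s utility among the lotteries that every other agent weakly prefers to the status quo. Break ties by maximizing the sum of the others' utilities. This is a selection. It is strategyproof for $a$, since the set over which her utility is maximized does not depend on her type. □

## 5 Discussion

The closest earlier work is that of Friedman and Shenker. The automata, the model of asynchrony and the Stackelberg effect are from their 1996 paper. Their 1997 paper studies implementation under solution concepts meant to cover all reasonable learners at all speeds. The idea that Stackelberg behavior forces strategyproofness, which we use in Section 3.2, is theirs. Their negative results are consistent with Theorem 4, since they require good outcomes on a whole solution set, while we require them only where the automata spend their time. Simulations by Greenwald, Friedman and Shenker (2001) had already suggested that actual learners use much less than the serially unoverwhelmed set. Halpern and Pass (2013) later obtained the same set from an epistemic model.

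The new part of Theorem 4 is its sufficiency half. The Stackelberg argument assumes that the followers' response is a function of the leader's strategy. Claim 3 shows how the designer can make it depend on the leader's past strategies instead, as soon as two followers are comparable in speed.

That small errors greatly enlarge what can be implemented is the lesson of Abreu and Sen (1991) and Abreu and Matsushima (1992). From the latter we take both the honesty lotteries and the device of paying agents to repeat reports that those lotteries have elicited. Cabrales (1999) and Cabrales and Serrano (2011) study implementation under adaptive dynamics. There an agent judges a change of strategy against fixed strategies of the others, so the difficulty treated here does not arise.

Our other tools also have precedents. The potential $\Phi_{ij}$ adapts the logarithmic ratios used to eliminate dominated strategies under selection dynamics, as in Hofbauer and Weibull (1996). Leslie and Collins (2003) analyze learners on separated time scales, although their players all draw new actions in every round. The registers $v$ and $z$ form the two-stage flip-flop of digital circuit design. Jaggard, Schapira and Wright (2011) connect asynchronous game dynamics with circuits and distributed computing, mainly to prove nonconvergence.

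The result has limits. We have used the floor $\sqrt\alpha$ and uniform averaging, and make no claim for the floor $\alpha/2$. We have excluded the borderline timings $e_a=e_b+d_b$, in which one agent responds only partly within a period of another. The exact threshold relies on robustness to small payoff perturbations. Finally, the general mechanism uses substantial fines, which are rarely paid, and substantial lump sums, which are paid. The lump sums can be removed when the relation $\succ$ is known. We do not know whether they can always be removed when it is not.

## A Proof of Theorem 1

We first estimate one update, and then add up the estimates. Write $D_h$ for the change in $\log p_h$ in period $k$, and $E_k$ for expectation given the history at its start. Put $\bar\rho^k=\sum_hp_h\rho_h^k$. Throughout, $\varepsilon$ is small.

**Claim 6** *We have $|D_h|\le\sqrt\alpha$, $\ E_kD_h^2=O(\alpha^{3/2})$ and $|E_kD_h|\le2\alpha$. Moreover*

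$$E_kD_h\ge\alpha(\rho^k_h-\bar\rho^k)-O(\alpha^{3/2}),$$

*and if $p_h\ge2\beta$ then $E_kD_h=\alpha(\rho^k_h-\bar\rho^k)+O(\alpha^{3/2})$.*

Proof: If $h$ is drawn, $p_h$ rises by an amount in $[0,\alpha]$. This amount differs from $\alpha r(1-p_h)$ by $O(\alpha\beta)$, because the floor affects only entries below $2\beta$. The relative rise is at most $\alpha/p_h\le\sqrt\alpha$, and $D_h$ equals it up to a factor $1+O(\sqrt\alpha)$. This case has probability $p_h$. It therefore contributes $\alpha\rho^k_h(1-p_h)+O(\alpha^{3/2})$ to the mean, and at most $\alpha^2/p_h\le\alpha^{3/2}$ to the second moment.

If another strategy is drawn, then $\log(1-\alpha r)\le D_h\le0$, with equality on the left when $p_h\ge2\beta$. The left side is $-\alpha r+O(\alpha^2)$. The claim follows from the identity

$$\rho^k_h(1-p_h)-\sum_{l\ne h}p_l\rho^k_l=\rho^k_h-\bar\rho^k.\qquad\diamond$$

We use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by $K$ in absolute value, and has total conditional variance at most $V$, then its absolute value reaches $x$ with probability at most $2\exp(-x^2/(2V+2Kx/3))$.

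Call a stretch of at most $\lceil1/\alpha\rceil$ consecutive periods a *window*. Apply the inequality with $K=2\sqrt\alpha$ and $V=O(\sqrt\alpha)$. There are polynomially many windows, so w.o.p., for all windows and all $h$,

$$\Big|\sum_k(D_h-E_kD_h)\Big|\le\alpha^{1/8}. \tag{3}$$

Together with $|E_kD_h|\le2\alpha$ and $\alpha L\le\varepsilon^\zeta$, this proves part (a).

**Claim 7** *The following holds w.o.p. Take any $N$ consecutive periods that lie in blocks favoring $i$ over $j$ and that each begin with $\Phi_{ij}\ge1$. Over these periods the change in $\Phi_{ij}$ is at most $-\gamma\alpha N/2+o(1)$.*

Proof: If $\Phi_{ij}\ge1$, then $p_j>2\beta$. By Claim 6, the conditional expected change in $\Phi_{ij}$ is then at most

$$\alpha\Big(\rho^k_j-\bar\rho^k-\big(1-\tfrac\gamma4\big)(\rho^k_i-\bar\rho^k)\Big)+O(\alpha^{3/2})\ \le\ -\alpha\Big(\rho^k_i-\rho^k_j-\frac\gamma4\Big)+O(\alpha^{3/2}).$$

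The sum of $\alpha(\rho_i^k-\rho_j^k)$ over one block is at most $\alpha L$ in absolute value, and a window contains $O(1/(\alpha L))$ blocks. Center each block sum at its conditional expectation, and apply Freedman's inequality with $K,V=O(\varepsilon^\zeta)$. Then w.o.p. the total deviation in every window is at most $\varepsilon^{\zeta/4}$. Incomplete blocks at the two ends contribute $O(\varepsilon^\zeta)$.

Combining this with (3), the change in $\Phi_{ij}$ over a window of $N$ periods as in the claim is at most $-3\gamma\alpha N/4+o(1)$. Cut a longer stretch into full windows and one remainder. In each full window the error $o(1)$ is less than $\gamma/4$, so only the error of the remainder is left. ◇

To prove part (b), consider a time at which $\Phi_{ij}\ge1$ and all blocks so far have favored $i$ over $j$. Go back to the beginning of the current stretch on which $\Phi_{ij}\ge1$.

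If this stretch began after the initial time, it began with $\Phi_{ij}\le1+2\sqrt\alpha$. Claim 7 then gives $\Phi_{ij}\le1+o(1)$.

Otherwise Claim 7 gives $\Phi_{ij}\le\Phi^0_{ij}-\gamma\alpha N/2+o(1)$, where $N$ is the number of periods that have passed. Since $\Phi_{ij}^0\le\log(1/\beta)=O(\log(1/\varepsilon))$, this second case is impossible once $N\ge\alpha^{-1}\log^2(1/\varepsilon)$. □
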